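\documentclass[aps,prl,reprint,amsmath,amssymb]{revtex4-2}
\usepackage[english]{babel}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\qth}{q_{\mathrm{th}}}
\newcommand{\xth}{x_{\mathrm{th}}}
\newcommand{\thm}[1]{\medskip\textbf{Theorem #1.}}
\newcommand{\pf}[1]{\smallskip\textit{#1.}}
\newcommand{\epf}{\hfill$\square$\medskip}

\begin{document}
\title{Attainable Avalanche Exponents near the Absorbing State of Deep Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The activation function of a random deep neural network (DNN) has been proposed as a means of selecting its avalanche universality class. Here, I ask which classes can be selected. For fully connected Gaussian networks with an arbitrary fixed activation, I classify the stochastic self-similar limits of the layer-to-layer generator at activities that vanish as a power of the width. Their exponents $(\tau_s,\tau_d,\gamma)$ fill exactly the curve $(2-1/\gamma,\gamma,\gamma)$, $\gamma\ge7/5$, and a segment with $\gamma=2$ that meets it at mean-field Directed Percolation (DP). In these limits, an activation with H\"older exponent $H$ obeys the sharp bound $\gamma\ge(2+H)/(1-H)$. No H\"older or monotone activation has a DP limit, whereas an explicit binary one does. For each point of the curve with $\gamma>7/5$, I prove the power laws for the avalanches of an explicit network as its width diverges. The extreme values $\tau_s=9/7$ and $\tau_d=7/5$ also give tail bounds at every finite width, provided that the update is noisy at the threshold and does not increase the mean activity above it.
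\end{abstract}

\maketitle

Scale-free avalanches are a standard signature of criticality in magnets and in cortical tissue~\cite{sethna,beggs}. Their universality class is read from the tails of the size $S$ and the duration $D$, $\Prob(S>s)\propto s^{1-\tau_s}$ and $\Prob(D>t)\propto t^{1-\tau_d}$, and from the exponent $\gamma=(\tau_d-1)/(\tau_s-1)$ in $S\sim D^\gamma$. Random DNNs have a critical point of their own~\cite{poole,schoenholz}, and simulations near it show avalanches with depth in the role of time~\cite{brains}. Ghavasieh~\cite{tuning} described them by a Langevin equation whose couplings are set by the Taylor coefficients of the squared activation $\phi^2$. That work proposed that the choice of $\phi$ switches a network between the random walk (RW) class, $(\tau_s,\tau_d,\gamma)=(4/3,3/2,3/2)$, and the DP class, $(3/2,2,2)$.

The range of such tuning is unknown, and it is constrained by the positivity of $\phi^2$. In Ref.~\cite{tuning}, the excitation is $h=\sigma_w^2\phi(0)^2+\sigma_b^2$ and the demographic noise at width $N$ is $D_1=2\sigma_w^4\phi(0)^2\phi'(0)^2/N$. Hence $D_1\le2\sigma_w^2\phi'(0)^2h/N$, while DP exponents require $h\ll D_1$~\cite{disanto}. Accordingly, the polynomial $10^{-20}+10^{-3}u+u^2-u^4/2$ tabulated there for the DP example is not a real square. It is negative at the typical gain $u=-10^{-5}$. It thus remains to decide whether any real activation gives DP, and what other classes exist.

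Related work does not settle this. Finite-width theories of standard activations find multiplicative noise~\cite{haninnica,roberts,lnr}. Activation mixtures have been used to tune the deterministic variance map~\cite{lesser}. DP scaling has been reported for a different order parameter, the distance between two signals~\cite{tamai}. Branching avalanches of threshold units have been obtained by replacing Gaussian weights with Cauchy ones~\cite{kusmierz,kojima}.

Here I keep the Gaussian weights and let the activation be any measurable function. I first prove finite-width tail bounds with the exponents $9/7$ and $7/5$. They hold because a wide Gaussian contains a definite fraction of every narrower one, which limits how fast the noise can fall as the activity rises.

I then classify the self-similar limits near the absorbing state, in the sense of Eq.~\eqref{eq:limit} below. DP and RW exponents turn out to be two points of a continuous curve. The regularity of the activation at the origin determines how much of that curve is accessible.

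Finally, I construct activations that realize every allowed limit. For those on the curve with $\gamma>7/5$, I compute the avalanche tails with their amplitudes.

\medskip
Take a feedforward network of width $N$ whose consecutive layers are fully connected. Weights and biases are independent centered Gaussians with variances $\sigma_w^2/N$ and $\sigma_b^2$, and $\phi:\mathbb R\to\mathbb R$ is Borel. Given the preceding layers, the gains (pre-activations) of layer $\ell$ are independent centered Gaussians with a common variance $q_\ell$, the activity. At every width it obeys the exact recursion
\begin{equation}\label{eq:chain}
q_{\ell+1}=\sigma_b^2+\frac{\sigma_w^2}{N}\sum_{i=1}^N\phi^2(\sqrt{q_\ell}\,z_i^\ell),
\end{equation}
with independent $z_i^\ell\sim\mathcal N(0,1)$. Write $F(q)=\E[q_1\mid q_0=q]$. An avalanche started at $q_0\ge\qth$ has duration and size
\begin{equation}
D=\min\{\ell\ge1:q_\ell\le\qth\},\qquad S=\sum_{\ell=0}^{D-1}q_\ell .
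\end{equation}
Let $g_q$ be the density of $\mathcal N(0,q)$. I will use that
\begin{equation}\label{eq:harnack}
\sqrt q\,g_q(u)\ \text{ is nondecreasing in } q.
\end{equation}
The letters $c$ and $C$ denote positive constants that may change from line to line.

Firstly, consider a single network of finite width. The hypothesis below says that the mean activity does not grow above the threshold, as happens when the threshold is a fixed point of $F$ that attracts all larger activities.

\thm{1} \textit{Let $q_0\ge\qth>0$, and suppose that $F(q)\le q$ for all $q\ge\qth$. Let $Q,Q'$ be independent one-layer updates of $\qth$, and suppose that $\kappa=\E[1-e^{-(Q-Q')^2/\qth^2}]>0$. Then, for all $t,s>0$,}
\begin{align}
\Prob(D>t)&\le8\,\frac{q_0}{\qth}\,(\kappa t)^{-2/5},\\
\Prob(S>s\,\qth)&\le6\,\frac{q_0}{\qth}\,(\kappa s)^{-2/7}.
\end{align}

Thus $\tau_d\ge7/5$ and $\tau_s\ge9/7$ for any limit law of $(D,S/\qth)$ along such networks with $q_0/\qth$ and $1/\kappa$ bounded. The activation may even be redesigned at each width. Theorem~4 will show that both powers are optimal.

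\pf{Proof} Measure activity in units of $\qth$ and let $1\le q\le m$. Let $\Delta,\Delta'$ be independent increments from $q$, and let $f_q$ be the characteristic function of one neuron's term in Eq.~\eqref{eq:chain}. By Eq.~\eqref{eq:harnack}, $g_q$ is a mixture in which $g_1$ has weight $p=q^{-1/2}$. Hence $|f_q|\le p|f_1|+1-p$, and convexity gives
\[
1-|f_q|^{2N}\ge p\,(1-|f_1|^{2N}).
\]
Now $|f_q|^{2N}$ is the characteristic function of $\Delta-\Delta'$. Average over a centered Gaussian frequency of variance $2/m^2$, and use $1-e^{-y/m^2}\ge m^{-2}(1-e^{-y})$ for $y\ge0$. This gives
\[
4\,\E\min\Big(1,\frac{\Delta^2}{m^2}\Big)\ge\E\big[1-e^{-(\Delta-\Delta')^2/m^2}\big]\ge\frac{\kappa}{m^{5/2}}.
\]
Put $V(q)=m(1-e^{-q/m})$, so that $0\le V(q)\le q$. Since $\E\Delta\le0$ and $e^{-y}-1+y\ge e^{-1}\min(1,y^2)$ for real $y$,
\begin{align*}
V(q)-\E V(q+\Delta)&\ge\frac me\,\E\Big[e^{-\Delta/m}-1+\frac\Delta m\Big]\\
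&\ge\kappa m^{-3/2}/30 .
\end{align*}
For $m\ge q_0$, let $\rho$ be the first $\ell\ge1$ with $q_\ell\notin(1,m]$. Optional stopping gives $\E\rho\le30q_0m^{3/2}/\kappa$ and $\Prob(q_\rho>m)\le q_0/m$. If $q_\rho\le1$, then $D=\rho$ and $S\le m\rho$. Therefore
\begin{align*}
\Prob(D>t)&\le q_0/m+30q_0m^{3/2}/(\kappa t),\\
\Prob(S>s)&\le q_0/m+30q_0m^{5/2}/(\kappa s).
\end{align*}
Both inequalities are trivial for $m<q_0$. Choose $m=(\kappa t/30)^{2/5}$ and $m=(\kappa s/30)^{2/7}$, respectively.\epf

Secondly, consider one activation and let the width grow. Choose $\sigma_w(N)$ with a limit in $(0,\infty)$, any $\sigma_b(N)\ge0$, an activity scale $\epsilon=\epsilon_N=N^{-a}$ with $a>0$, and a depth scale $T_N\to\infty$. Set $x_\ell=q_\ell/\epsilon$. I say that $\phi$ has the \emph{scaling limit} $(\zeta,\Lambda)$ if, for some such choice,
\begin{equation}\label{eq:limit}
T_N\log\E\big[e^{-\lambda(x_1-x)}\mid x_0=x\big]\to x^{-\zeta}\Lambda(\lambda x)
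\end{equation}
locally uniformly in $x,\lambda>0$, with $\zeta>0$ and $\Lambda$ not affine.

This is convergence of generators, tested on exponentials. The right side is the general form that is invariant under $(x,t)\to(kx,k^\zeta t)$, the symmetry behind avalanche shape collapse. Excluding affine $\Lambda$ removes deterministic motion, with or without killing. For example, the critical equation $dx=b\,dt+\sqrt{2x}\,dB$ of Ref.~\cite{tuning}, with $b=h/D_1$, has $\zeta=1$ and $\Lambda(s)=s^2-bs$. The definition assumes neither a Taylor expansion, nor finite moments, nor Gaussian fluctuations.

\thm{2} \textit{A pair $(\zeta,\Lambda)$ is the scaling limit of some activation if and only if, up to a positive factor,}
\begin{equation}\label{eq:class}
\Lambda(s)=s^\alpha-bs,\quad 1<\alpha\le2,\quad 0<\zeta\le\alpha+\tfrac12,
\end{equation}
\textit{with $b=0$ if $\zeta\ne1$ and $b\ge0$ if $\zeta=1$. The limit processes that reach zero have exactly the following exponents $(\tau_s,\tau_d,\gamma)$:}
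\begin{align}
&(2-1/\gamma,\ \gamma,\ \gamma), &&\gamma\ge7/5,\label{eq:curve}\\
&(1+\theta/2,\ 1+\theta,\ 2), &&0<\theta<1.\label{eq:segment}
\end{align}

The curve contains RW at $\gamma=3/2$ and DP at $\gamma=2$, and it ends at $(9/7,7/5,7/5)$. The segment is the family known for demographic noise with an external drive~\cite{disanto}. Self-similarity alone would allow any $\zeta$ and any drift $b$, and hence a two-dimensional region of exponents. The network excludes all of that region except Eqs.~\eqref{eq:curve} and \eqref{eq:segment}.

\pf{Proof of necessity} I compare different widths, as in the classical convergence-of-types derivation of stable laws. Let $w=w_N=\sigma_w^2/(N\epsilon)$, $\Sigma(x,\lambda)=x^{-\zeta}\Lambda(\lambda x)$, and
\[
G_N(x,\lambda)=-N\log\int e^{-\lambda w\phi^2(u)}g_{\epsilon x}(u)\,du\ \ge0 .
\]
Equation~\eqref{eq:limit} says that, locally uniformly,
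\begin{equation}\label{eq:G}
G_N=\lambda x-\lambda\sigma_b^2/\epsilon-(\Sigma+o(1))/T_N .
\end{equation}
In particular $G_N$ is locally bounded, uniformly in large $N$, and $\Lambda$ is continuous and convex. Because $\phi$ is the same at widths $M$ and $N$,
\begin{equation}\label{eq:MN}
G_M(x,\lambda)=\frac MN\,G_N\Big(\frac{\epsilon_M}{\epsilon_N}x,\frac{w_M}{w_N}\lambda\Big).
\end{equation}
Take $M=\lfloor N/v\rfloor$ with $v>0$, so that $\epsilon_M/\epsilon_N\to v^a$ and $w_M/w_N\to v^{1-a}$. The span of $\lambda x$ and $\lambda$ is closed and is invariant under rescaling either variable. Modulo this span, Eqs.~\eqref{eq:G} and \eqref{eq:MN} give
\[
\frac{T_N}{T_M}\big(\Sigma+o(1)\big)\equiv v^{-1-a\zeta}x^{-\zeta}\Lambda(v\lambda x)+o(1).
\]
Applying a second difference in $\lambda$ that does not vanish on $\Sigma$ shows that $T_N/T_M$ converges. Put $A_v=v^{1+a\zeta}\lim T_N/T_M$ and $s=\lambda x$. Then
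\[
\Lambda(vs)-A_v\Lambda(s)=s\,(B'_vx^\zeta+B_vx^{\zeta-1})
\]
for some constants $B_v,B'_v$. The left side does not depend on $x$. Hence $B'_v=0$, and $B_v=0$ unless $\zeta=1$.

Second differences in $s$ show that $A_v$ is continuous and multiplicative, with $A_1=1$. So $A_v=v^\alpha$ for a real $\alpha$, and $T_{2N}/T_N\to2^{\alpha-1-a\zeta}$. Along powers of two,
\begin{equation}\label{eq:T}
T_N=N^{\alpha-1-a\zeta+o(1)},\qquad\text{so}\quad\alpha\ge1+a\zeta>1 .
\end{equation}
Setting $s=1$ identifies $B_v$ and gives
\[
\Lambda(vs)=v^\alpha\Lambda(s)+s\,[\Lambda(v)-v^\alpha\Lambda(1)].
\]
The right side must be symmetric in $s$ and $v$. At $v=2$ this makes $\Lambda$ a linear combination of $s^\alpha$ and $s$. The coefficient of $s^\alpha$ is positive, since $\Lambda$ is convex and not affine, and I absorb it into $T_N$. Thus $\Lambda(s)=s^\alpha-bs$. If $\zeta\ne1$, then $B_v=0$ forces $b=0$.

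Suppose that $\zeta=1$ and $b<0$. Then
\[
G_N=\lambda x-h_N\lambda-(x^{\alpha-1}\lambda^\alpha+o(1))/T_N,
\]
with $h_N=\sigma_b^2/\epsilon+|b|/T_N\ge|b|/T_N$. The functions $\lambda x$, $\lambda$ and $x^{\alpha-1}\lambda^\alpha$ are linearly independent. Comparing coefficients of $\lambda$ in Eq.~\eqref{eq:MN} gives
\[
h_{2N}=2\frac{w_{2N}}{w_N}h_N+o(1/T_N)=(2^a+o(1))\,h_N .
\]
So $h_N\to\infty$ along powers of two, which contradicts $G_N\ge0$.

It remains to bound $\alpha$ and $\zeta$. The second derivative of a log-Laplace transform is a variance, so $-\partial_\lambda^2G_N=e^{G_N/N}W_N$ with
\[
W_N(x,\lambda)=N\min_{y\in\mathbb R}\int(w\phi^2-y)^2e^{-\lambda w\phi^2}g_{\epsilon x}\,du .
\]
Here $e^{G_N/N}\to1$. The function $W_N$ is nonincreasing in $\lambda$, and $\sqrt x\,W_N$ is nondecreasing in $x$ by Eq.~\eqref{eq:harnack}. Second differences of Eq.~\eqref{eq:G} show that local averages of $T_NW_N$ in $\lambda$ converge to those of $\partial_\lambda^2\Sigma$. Monotonicity in $\lambda$ makes the convergence pointwise:
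\begin{equation}\label{eq:W}
T_NW_N\to\alpha(\alpha-1)\,x^{\alpha-\zeta}\lambda^{\alpha-2}.
\end{equation}
The two monotonicity properties pass to the limit, giving $\alpha\le2$ and $\zeta\le\alpha+1/2$.\epf

\pf{Proof of the exponents} This step uses known results. The generator~\eqref{eq:class} is that of $dX=b\,dt+X^{1-\zeta/\alpha}dL$, stopped at zero, where $L$ is the stable process with $\E e^{-\lambda L_t}=e^{t\lambda^\alpha}$. Such processes are studied in Refs.~\cite{li,bdmz}. Let $e^{\xi_t}$ be the stochastic exponential of $bt+L_t$. By Lamperti's time change~\cite{lamperti}, the lifetime and area of $X$, started at $1$, have the laws of
\[
\int_0^\infty e^{\zeta\xi_t}dt\qquad\text{and}\qquad\int_0^\infty e^{(1+\zeta)\xi_t}dt .
\]
The L\'evy process $\xi$ satisfies
\[
\log\E e^{\theta\xi_1}=\theta\Big[b-\frac{\Gamma(\alpha-\theta)}{\Gamma(1-\theta)}\Big],\qquad0\le\theta<\alpha .
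\]
For $\alpha<2$ this is Corollary~2.3 of Ref.~\cite{bdmz}, continued analytically past $\theta=1$. For $\alpha=2$ it is a Gaussian integral.

If $b\ge\Gamma(\alpha)$, then $\E\xi_1\ge0$ and the lifetime is infinite. Otherwise the bracket has a unique root $\theta\in(0,1]$. It equals $1$ for $b=0$ and covers $(0,1)$ as $b$ covers $(0,\Gamma(\alpha))$. The Kesten--Goldie theorem for exponential functionals~\cite{goldie,rivero} states the following. If a non-lattice L\'evy process has $\E e^{\theta\xi_1}=1$ and $\E\xi_1^+e^{\theta\xi_1}<\infty$ for some $\theta>0$, then $\Prob(\int_0^\infty e^{k\xi_t}dt>y)\sim Cy^{-\theta/k}$ for each $k>0$. Hence
\begin{equation}
\tau_s=1+\frac{\theta}{1+\zeta},\quad\tau_d=1+\frac\theta\zeta,\quad\gamma=1+\frac1\zeta .
\end{equation}
The case $\theta=1$, $0<\zeta\le5/2$ is Eq.~\eqref{eq:curve}, and the case $\theta<1$, $\zeta=1$ is Eq.~\eqref{eq:segment}.\epf

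Before constructing the limits, I show how irregular their activations must be. Only the behavior near the origin matters (Tab.~\ref{tab:reg}).

\thm{3} \textit{Let $\phi$ have a scaling limit, and put $\gamma=1+1/\zeta$. If $\phi$ is bounded near $0$, then $\gamma\ge2$. If $\phi$ is $H$-H\"older near $0$, with $0<H<1$, then}
\begin{equation}\label{eq:holder}
\gamma\ge\frac{2+H}{1-H}.
\end{equation}
\textit{Every $\gamma\ge2$ occurs for a bounded activation, and every $\gamma>(2+H)/(1-H)$ occurs for an $H$-H\"older one. An activation that is Lipschitz near $0$, or monotone on a small interval on each side of $0$, has no scaling limit.}

The last statement covers $\tanh$, ReLU and GELU. It is consistent with the RW exponents found for $\tanh$~\cite{brains,tuning}. Those describe excursions with $q-\qth\ll\qth$, whereas Eq.~\eqref{eq:limit} requires scale invariance about the absorbing state itself.

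\pf{Proof of the restrictions} Since $G_N(1,1)$ is bounded,
\begin{equation}\label{eq:mass}
N\int(1-e^{-w\phi^2})\,g_\epsilon\,du\le C .
\end{equation}
Let $0\le\eta\le1$. I claim that
\begin{equation}\label{eq:claim}
\phi^2(u)=O(|u|^{2\eta})\ \text{ as }u\to0\quad\Longrightarrow\quad\zeta\le1-\eta .
\end{equation}
Take $y=0$ in $W_N(1,1)$. The function $s^2e^{-s}$ is bounded, so the region $|u|>\sqrt\epsilon\log N$ contributes less than any power of $N$. On the remaining region use $s^2e^{-s}\le s(1-e^{-s})$ and Eq.~\eqref{eq:mass}. This gives $W_N(1,1)\le CN^{-1+a(1-\eta)}\log^2N$. Equations~\eqref{eq:T} and \eqref{eq:W} then yield $a\zeta\le a(1-\eta)+\alpha-2$, which proves the claim. The case $\eta=0$ settles bounded activations.

Equation~\eqref{eq:mass} also implies
\begin{equation}\label{eq:L2}
\int_{|u|\le2\sqrt\epsilon}\min(\phi^2,N\epsilon)\,du\le C\epsilon^{3/2}.
\end{equation}
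In the monotone case, $|\phi|$ is monotone on each side of $0$ in a smaller neighborhood. For $\sqrt\epsilon/2\le|u|\le\sqrt\epsilon$, it is therefore at least $|\phi(u)|$ on an interval of length $\sqrt\epsilon/2$ in the domain of Eq.~\eqref{eq:L2}. Hence $\phi^2(u)\le C\epsilon$ for large $N$. Since $\epsilon_{N+1}/\epsilon_N\to1$, Eq.~\eqref{eq:claim} applies with $\eta=1$ and contradicts $\zeta>0$.

Now let $\phi$ be $H$-H\"older with $0<H\le1$. Put $\eta=3H/(1+2H)$ and suppose that $\zeta>1-\eta$. Then $a(1-\eta)<a\zeta\le1$ by Eq.~\eqref{eq:T}, so $\epsilon^\eta=o(N\epsilon)$. Fix $B$ larger than the H\"older constant. If $|\phi(u)|\ge2B\epsilon^{\eta/2}$ at some $|u|\le\sqrt\epsilon$, then $|\phi|\ge B\epsilon^{\eta/2}$ within distance $\epsilon^{\eta/(2H)}\le\sqrt\epsilon$ of $u$. For large $N$ the integral in Eq.~\eqref{eq:L2} is then at least $B^2\epsilon^{\eta+\eta/(2H)}=B^2\epsilon^{3/2}$, which is impossible if $B$ is large. So $\phi^2(u)=O(|u|^{2\eta})$, and Eq.~\eqref{eq:claim} contradicts the supposition. Therefore $\zeta\le(1-H)/(1+2H)$. This is Eq.~\eqref{eq:holder} for $H<1$ and is impossible for $H=1$.\epf

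\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|}
\hline
\textbf{Activation near $0$} & \textbf{Scaling limits} & \textbf{DP}\\ \hline
arbitrary & $\gamma\ge7/5$ & yes\\ \hline
bounded & $\gamma\ge2$ & yes\\ \hline
$H$-H\"older, $0<H<1$ & $\gamma\ge\frac{2+H}{1-H}$ & no\\ \hline
Lipschitz or monotone & none & no\\ \hline
\end{tabular}
\caption{Limits of the form~\eqref{eq:limit} available to each type of activation. Every listed value of $\gamma$ is attained, except possibly the endpoint in the H\"older row, which I leave open.}
\label{tab:reg}
\end{table}

I now construct the activations. The idea is to start from $\phi^2(u)=u^2$, which is exactly critical, and to gather its mass into the narrow teeth of a comb. The mean $F$ barely changes, while the noise grows because only a few neurons fire.

Fix $\beta,p>0$ and a tooth profile $\chi:(0,1)\to(0,\infty)$ with $\int\chi^2=1$. For $k\ge1$, let
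\[
u_k=k^{-p},\qquad d_k=u_k^{2\beta-2}\int_{u_{k+1}}^{u_k}u^2du,
\]
and define
\begin{equation}\label{eq:comb}
\phi(u)=u_k^{1-\beta}\chi\Big(\frac{|u|-u_k}{d_k}\Big),\quad u_k<|u|<u_k+d_k,
\end{equation}
with $\phi=0$ elsewhere. The teeth are disjoint, because $d_k\le u_k-u_{k+1}\le u_{k-1}-u_k$ for $k\ge2$. I call $\chi=1$ the flat profile and $\chi(v)=\sqrt{12}\min(v,1-v)$ the tent profile. For $\beta=1$ and the flat profile, $\phi$ takes only the values $0$ and $1$.

\pf{Proof of existence in Theorems 2 and 3} Set $\sigma_w=1$ and $n=N\epsilon^\beta$. Let $f\ge0$ with $f(0)=0$. Sum over the teeth, insert the integral that defines $d_k$, and substitute $u=\sqrt\epsilon\,y$. This gives the exact identity
\begin{multline}\label{eq:sum}
N\int f(w\phi^2)\,g_{\epsilon x}\,du=n\int_{|y|\le\epsilon^{-1/2}}dy\int_0^1dv\\
\times y^2\hat y^{2\beta-2}f\big(\hat y^{2-2\beta}\chi^2(v)/n\big)\,g_x(\tilde y),
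\end{multline}
where $\hat y=u_k/\sqrt\epsilon$ and $\tilde y=(u_k+vd_k)/\sqrt\epsilon$ when $u_{k+1}<\sqrt\epsilon|y|\le u_k$. These points satisfy
\begin{equation}\label{eq:mesh}
|y|\le\hat y\le\tilde y\le|y|\big[1+C(\sqrt\epsilon|y|)^{1/p}\big].
\end{equation}
For $f(s)=s$ the integrand, including the factor $n$, is $y^2\chi^2(v)g_x(\tilde y)$. Hence
\begin{equation}\label{eq:mean}
\int\phi^2g_q\le q,\qquad\frac1\epsilon\int\phi^2g_{\epsilon x}=x-O(\epsilon^{1/(2p)}),
\end{equation}
the first for all $q>0$ and the second locally uniformly in $x$. Let $R_N$ be Eq.~\eqref{eq:sum} for $f(s)=e^{-\lambda s}-1+\lambda s$. Expanding the logarithm in $G_N$ gives
\begin{equation}\label{eq:GR}
G_N=\lambda x-R_N+O(\epsilon^{1/(2p)}+N^{-1}).
\end{equation}

Given $(\alpha,\zeta,b)$ as in Theorem~2, take $\beta=\zeta/(\alpha-1)$. Let $\chi$ be bounded if $\alpha=2$, and let $\chi^2(v)=(1-1/\alpha)v^{-1/\alpha}$ otherwise. In both cases $J(s)=\int_0^1(e^{-s\chi^2}-1+s\chi^2)\,dv$ satisfies $J(s)\le C\min(s,s^\alpha)$ and $J(s)\sim c_\chi s^\alpha$ as $s\to0$, with $c_\chi>0$. Choose $a<1/\beta$, so that $n\to\infty$. The $y$-integrand of $n^{\alpha-1}R_N$ is then at most
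\[
C\min\big(|y|^{2(\alpha-\zeta)},\,n^{\alpha-1}y^2\big)\,g_x(y),
\]
and it converges to $c_\chi\lambda^\alpha|y|^{2(\alpha-\zeta)}g_x(y)$. For $\zeta<\alpha+1/2$, dominated convergence gives $n^{\alpha-1}R_N\to c\,\lambda^\alpha x^{\alpha-\zeta}$, locally uniformly.

For $\zeta=\alpha+1/2$, the two terms in the minimum cross at $y_*=n^{-(\alpha-1)/3}$, where $y_*^{2-2\beta}=n$. On $By_*\le|y|\le1/B$ the integrand is $c_\chi\lambda^\alpha(2\pi x)^{-1/2}/|y|$, up to a factor that tends to $1$ as $N$ and $B$ grow. The remaining $y$ contribute $O(\log B)$. Hence $n^{\alpha-1}R_N/\log n\to c\,\lambda^\alpha x^{-1/2}$, again locally uniformly.

In both cases $T_NR_N\to\lambda^\alpha x^{\alpha-\zeta}$, with $T_N$ a multiple of $n^{\alpha-1}$ or of $n^{\alpha-1}/\log n$. For $a$ close enough to $1/\beta$, the error in Eq.~\eqref{eq:GR} is $o(1/T_N)$. Taking $\sigma_b^2=b\epsilon/T_N$ yields Eq.~\eqref{eq:G} and completes Theorem~2.

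For Theorem~3, take $\alpha=2$, $\beta=\zeta$ and the tent profile. Tooth $k$ has height of order $u_k^{1-\zeta}$ and width of order $u_k^{1+2\zeta+1/p}$. So $\phi$ is bounded if $\zeta\le1$. If $1-\zeta\ge H(1+2\zeta+1/p)$, the teeth are uniformly $H$-H\"older, and so is their supremum $\phi$. This holds for large $p$ whenever $\zeta<(1-H)/(1+2H)$.\epf

Finally, I turn from the limit processes to the avalanches of the network itself. At activity $N^{-1/\zeta}$, a comb with $\beta=\zeta$ has a number of firing neurons of order one. I start the avalanches there and do not rescale the depth. The threshold may equal the initial activity, as in Ref.~\cite{tuning}, or it may be zero, so that the avalanche ends in complete silence.

\thm{4} \textit{Let $0<\zeta<5/2$, and take the comb~\eqref{eq:comb} with $\beta=\zeta$ and the flat or tent profile. Set $\sigma_w=1$, $\sigma_b=0$, $\epsilon=N^{-1/\zeta}$, $q_0=\epsilon x_0$ and $\qth=\epsilon\xth$, with fixed $x_0>0$ and $0\le\xth\le x_0$. As $N\to\infty$, $(D,S/\epsilon)$ converges in law to a pair $(D_\infty,S_\infty)$ with tails}
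\begin{align}
\Prob(D_\infty>t)&\sim A\,\frac{(K\zeta^2t)^{-1/\zeta}}{\Gamma(1+\frac1\zeta)},\label{eq:Dtail}\\
\Prob(S_\infty>s)&\sim A\,\frac{(K(1+\zeta)^2s)^{-1/(1+\zeta)}}{\Gamma(1+\frac1{1+\zeta})}.\label{eq:Stail}
\end{align}
\textit{Here $2K=\int|z|^{4-2\zeta}g_1(z)dz\int\chi^4$ and $0<A\le x_0$, with $A=x_0$ if $\xth=0$. Given $D_\infty>t$, the ratio $S_\infty/t^{1+1/\zeta}$ is tight in $(0,\infty)$ as $t\to\infty$.}

For the binary comb, $\zeta=1$ and $K=1/2$. One firing neuron and zero threshold give $\Prob(D_\infty>t)\sim2/t$ and $\Prob(S_\infty>s)\sim\sqrt{2/(\pi s)}$, the DP laws of a critical branching process.

\pf{Proof} I use the Lyapunov-function and diffusion methods developed for chains with asymptotically zero drift~\cite{hmw,bk}.

(i) \emph{The limit chain.} Now $n=1$. Apply dominated convergence to Eq.~\eqref{eq:sum} with $f(s)=1-e^{-\lambda s}$ and with $f(s)=\mathbf 1_{s>0}$. The transition laws, together with their masses at zero, converge locally uniformly in $x>0$ to those of
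\begin{equation}\label{eq:poisson}
x_{\ell+1}=x_\ell^{1-\zeta}\,\Pi_\ell(x_\ell^\zeta),
\end{equation}
absorbed at zero. The $\Pi_\ell$ are independent compound Poisson processes that jump by $|z|^{2-2\zeta}\chi^2(v)$ at rate $|z|^{2\zeta}g_1(z)\,dz\,dv$. They have mean $t$ and variance $2Kt$ at time $t$, so $x_\ell$ is a martingale. Since $\zeta<5/2$, the jumps have a finite moment of some order $r>2$. Rosenthal's inequality gives
\begin{equation}\label{eq:ros}
\E_x|x_1-x|^r\le Cx^{r(1-\zeta/2)},\qquad x\ge1 .
\end{equation}
The limit has no atoms at positive levels, except for the binary comb, where both chains are integer valued after the first step. Threshold crossings therefore converge too. Convergence of $(D,S/\epsilon)$ follows once $D_\infty$ is shown to be finite. From here on, $x_\ell$ is the chain~\eqref{eq:poisson}.

(ii) \emph{Exit times.} For $m\ge1$, let $\rho_m$ be the first $\ell\ge1$ with $x_\ell\notin(\xth,m]$. Fix $0<\nu<\min(1,\zeta)$. For $t\ge1$ one has $\Prob(|\Pi(t)-t|\ge\sqrt t)\ge c$, by the central limit theorem for large $t$ and by the event $\Pi(t)=0$ for bounded $t$. Also $1+\nu(y-1)-y^\nu\ge c\min(1,(y-1)^2)$ for $y\ge0$. Hence $x^\nu-\E_xx_1^\nu\ge cx^{\nu-\zeta}$ for $x\ge1$. For $x\le1$, the chain is absorbed in one step with probability at least $c$.

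The function $x^\nu+\mathbf 1_{x>0}$ thus decreases in mean by at least $cm^{\nu-\zeta}$ per step on $(0,m]$. For any threshold,
\begin{equation}\label{eq:exit}
\sup_{0<x\le m}\E_x\rho_m\le Cm^\zeta .
\end{equation}
By the Markov property, $\E_x\rho_m^k\le C_km^{k\zeta}$ for $k\ge1$. Since $\Prob(\sup_\ell x_\ell>m)\le x_0/m$, the duration $D_\infty$ is finite.

For the fixed start $x_0$, split $\rho_m$ into the differences $\rho_y-\rho_{y/2}$ with $y=m,m/2,\dots$, stopping at a level of order $\max(1,x_0)$. Each difference is nonzero with probability at most $2x_0/y$, so its $k$th moment is at most $Cy^{k\zeta-1}$. Fix $k>\max(1,1/\zeta)$. Minkowski's inequality gives
\begin{equation}\label{eq:moment}
\E\rho_m^k\le Cm^{k\zeta-1}.
\end{equation}

(iii) \emph{Reaching a high level.} For $y\ge1$, the expected total time in $(y/2,y]$ is at most $Cy^{\zeta-1}$. Indeed, this interval is visited with probability at most $2x_0/y$. After any visit, the chain leaves $(0,2y]$ in mean time $O(y^\zeta)$, and it does so by absorption with probability at least $1/2$. The expected total time in $(0,1]$ is also finite.

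Fix $\eta>0$ and put $O_m(x)=\E_x[x_1;\,x_1>(1+\eta)m]$. Then
\[
\E[x_{\rho_m};\,x_{\rho_m}>(1+\eta)m]=\E\sum_{\ell<\rho_m}O_m(x_\ell).
\]
The terms with $x_\ell\le1$ vanish as $m\to\infty$ by dominated convergence. By Eq.~\eqref{eq:ros}, the others contribute at most
\[
C_\eta\,m^{1-r}\sum_{y=2^j\le2m}y^{\,r-1-\zeta(r/2-1)}\to0,
\]
where $j\ge1$. Optional stopping gives $\E x_{\rho_m}=x_0$. Since $\eta$ is arbitrary,
\begin{equation}\label{eq:reach}
m\,\Prob(x_{\rho_m}>m)\to A:=x_0-\E x_{D_\infty},
\end{equation}
and $x_{\rho_m}/m\to1$ in probability conditionally on this event. The constant $A$ is positive, because $x_{D_\infty}\le x_0$ and $x_{D_\infty}=0$ with positive probability.

(iv) \emph{Diffusion from a high level.} Start the chain at $(\delta+o(1))M$, with $\delta>0$ and $M\to\infty$. At position $X$, the process $x_{\lfloor M^\zeta t\rfloor}/M$ has zero drift and variance $2KX^{2-\zeta}$ per unit time. Its $r$th jump moment per unit time is $O(M^{\zeta(1-r/2)})\to0$, locally uniformly in $X>0$. These are the hypotheses of the diffusion approximation theorem~\cite{ek}. The process therefore converges to $dX=\sqrt{2KX^{2-\zeta}}\,dB$, $X_0=\delta$, until it leaves any interval $(\eta,1/\eta)$.

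The upper exit has probability at most $(\delta+o(1))\eta$. After the lower exit, the chain exceeds $\sqrt\eta M$ with probability at most $\sqrt\eta$. The mean time until it does so or ends is $O((\sqrt\eta M)^\zeta)$ by Eq.~\eqref{eq:exit}. Letting $\eta\to0$ shows that $(D_\infty/M^\zeta,S_\infty/M^{1+\zeta})$ converges to the lifetime and area $(D_X,S_X)$ of $X$.

By It\^o's formula, $2X^\zeta/(K\zeta^2)$ is a squared Bessel process of dimension $2-2/\zeta$. Started at $y$, such a process hits zero at a time distributed as $y/(2Z)$, where $Z$ is a unit-scale Gamma variable of shape $1/\zeta$~\cite{yor}. Thus
\begin{equation}\label{eq:gamma}
\lim_{\delta\to0}\frac{\Prob_\delta(D_X>t)}{\delta}=\frac{(K\zeta^2t)^{-1/\zeta}}{\Gamma(1+1/\zeta)}.
\end{equation}
Using $\int X\,dt$ as the clock replaces $\zeta$ by $1+\zeta$ in the diffusion. The same formula with this replacement therefore holds for $S_X$.

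(v) \emph{The tails.} Return to the fixed start $x_0$, and apply the strong Markov property at $\rho_m$ with $m=\delta M$. By Eqs.~\eqref{eq:moment} and \eqref{eq:reach}, for $0<\eta<1$, every limit point of $M\,\Prob(D_\infty>M^\zeta)$ lies between $(A/\delta)\Prob_\delta(D_X>1)$ and
\[
(A/\delta)\,\Prob_\delta(D_X>1-\eta)+C\eta^{-k}\delta^{k\zeta-1}.
\]
Let $\delta\to0$ and then $\eta\to0$. Equation~\eqref{eq:gamma} gives Eq.~\eqref{eq:Dtail}. The size accumulated before $\rho_m$ is at most $m\rho_m$, so the same argument gives Eq.~\eqref{eq:Stail}.

The two tails imply tightness of the conditional ratio at infinity. For tightness at zero, the limit points of $M\,\Prob(D_\infty>M^\zeta,\,S_\infty<\eta M^{1+\zeta})$ are at most $C\delta^{k\zeta-1}+(A/\delta)\Prob_\delta(S_X\le\eta)$. This vanishes as $\eta\to0$ and then $\delta\to0$.\epf

Lastly, these networks show that Theorem~1 is sharp. Take $x_0=\xth=1$. Equation~\eqref{eq:mean} gives $F(q)\le q$ for all $q$, and $\kappa$ has a positive limit by step (i). Since $\zeta$ can be arbitrarily close to $5/2$, neither $2/5$ nor $2/7$ can be increased, whatever absolute constants replace $8$ and $6$.

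To summarize, the scaling limits~\eqref{eq:limit} of fully connected Gaussian DNNs occupy one curve and one segment in the space of avalanche exponents. The proposal that activation design can produce DP~\cite{tuning} is correct, but such a limit requires an activation that is neither monotone nor H\"older near the origin. The value $\gamma\approx1.3$ reported for cortical cultures~\cite{friedman} lies below $7/5$, so no activation reproduces it through a limit of this kind. These results concern one input at initialization. Whether the comb networks can be trained, and how skip connections or local connectivity change the attainable exponents, remain open.

\begin{thebibliography}{99}
\bibitem{sethna} J. P. Sethna, K. A. Dahmen, and C. R. Myers, Nature \textbf{410}, 242 (2001).
\bibitem{beggs} J. M. Beggs and D. Plenz, J. Neurosci. \textbf{23}, 11167 (2003).
\bibitem{poole} B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein, and S. Ganguli, Adv. Neural Inf. Process. Syst. \textbf{29} (2016).
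\bibitem{schoenholz} S. S. Schoenholz, J. Gilmer, S. Ganguli, and J. Sohl-Dickstein, arXiv:1611.01232.
\bibitem{brains} A. Ghavasieh, M. Vila-Mi\~nana, A. Khurd, J. Beggs, G. Ortiz, and S. Fortunato, arXiv:2509.22649.
\bibitem{tuning} A. Ghavasieh, \emph{Tuning Universality in Deep Neural Networks}, arXiv:2512.00168.
\bibitem{disanto} S. di Santo, P. Villegas, R. Burioni, and M. A. Mu\~noz, Phys. Rev. E \textbf{95}, 032115 (2017).
\bibitem{haninnica} B. Hanin and M. Nica, Commun. Math. Phys. \textbf{376}, 287 (2020).
\bibitem{roberts} D. A. Roberts, S. Yaida, and B. Hanin, \emph{The Principles of Deep Learning Theory}, arXiv:2106.10165.
\bibitem{lnr} M. B. Li, M. Nica, and D. M. Roy, arXiv:2206.02768.
\bibitem{lesser} O. Lesser and D. Chowdhury, arXiv:2605.05294.
\bibitem{tamai} K. Tamai, T. Okubo, T. V. T. Duy, N. Natori, and S. Todo, arXiv:2307.02284.
\bibitem{kusmierz} \L. Ku\'smierz, S. Ogawa, and T. Toyoizumi, Phys. Rev. Lett. \textbf{125}, 028101 (2020).
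\bibitem{kojima} R. Kojima, K. Hosoda, H. Suto, and H. Yamada, arXiv:2611.02396.
\bibitem{li} P.-S. Li, \emph{A continuous-state polynomial branching process}, arXiv:1609.09593.
\bibitem{bdmz} J. Berestycki, L. D\"oring, L. Mytnik, and L. Zambotti, arXiv:1111.4388.
\bibitem{lamperti} J. Lamperti, Z. Wahrsch. Verw. Gebiete \textbf{22}, 205 (1972).
\bibitem{goldie} C. M. Goldie, Ann. Appl. Probab. \textbf{1}, 126 (1991).
\bibitem{rivero} V. Rivero, Bernoulli \textbf{11}, 471 (2005); K. Maulik and B. Zwart, Stochastic Process. Appl. \textbf{116}, 156 (2006).
\bibitem{hmw} O. Hryniv, M. V. Menshikov, and A. R. Wade, Stochastic Process. Appl. \textbf{123}, 1891 (2013).
\bibitem{bk} J. Bertoin and I. Kortchemski, Ann. Appl. Probab. \textbf{26}, 2556 (2016).
\bibitem{ek} S. N. Ethier and T. G. Kurtz, \emph{Markov Processes: Characterization and Convergence} (Wiley, 1986), Sec.~7.4.
\bibitem{yor} A. G\"oing-Jaeschke and M. Yor, Bernoulli \textbf{9}, 313 (2003).
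\bibitem{friedman} N. Friedman \emph{et al.}, Phys. Rev. Lett. \textbf{108}, 208102 (2012).
\end{thebibliography}

\end{document}
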